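\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide,lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bhv}{\mathbb{T}_N}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\depth}{depth}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Geodesic Averaging Can Retain All but Two Edges\\
When the Fr\'echet Mean Is the Star Tree}
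\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
The Fr\'echet mean of phylogenetic trees in Billera-Holmes-Vogtmann space is
commonly approximated by stepping along geodesics between sample trees and
earlier iterates. Lammers, Nye and Huckemann showed that one such scheme,
Sturm's algorithm, almost surely has the wrong topology infinitely often if
some split in the sample refines the mean. We determine how far this failure
can go. For every $N\ge5$ we construct an open set of triples of binary trees
with $N$ leaves whose mean is the star tree, and is sticky, while \emph{every}
tree in their convex hull has at least $N-4$ of the $N-2$ possible interior
edges. On these data, every algorithm that starts from the sample and only
interpolates along geodesics has at least $N-4$ spurious edges in every
iterate. The bound is optimal for every $N\ge5$: no finite sample achieves
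$N-3$. For binary trees that differ only in the position of one taxon, we show
that all edges missing from a tree in the hull lie along one path, whatever
the edge lengths, although the mean can again be the star tree. Finally, for
$N\ge6$ we give a sample with a star mean on which Sturm's algorithm almost
surely settles in one binary topology. This last behavior requires a vanishing
directional derivative of the Fr\'echet function.
\end{abstract}

\section{Introduction}

The tree space $\bhv$ of \citet{bhv}, or BHV space, consists of the rooted
trees with $N$ labelled leaves and positive lengths on their interior edges.
A binary tree has $N-2$ interior edges and the star tree $\star$ has none.
Any two trees are joined by a unique geodesic, computable in polynomial time
\citep{op}. A distribution $P$ with finite second moment has a unique
\emph{Fr\'echet mean}, the minimizer of
\[
 F_P(X)=\frac12\int d^2(X,T)\,\mathrm dP(T)\,.
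\]
The mean of binary trees may be unresolved, and may stay so when the data are
perturbed. This is known as stickiness \citep{hotz,kale,barden}.

The standard algorithms for the mean are built from geodesics
\citep{sturm,bacak,mop}: they repeatedly move the current tree part of the way
toward a sample tree. Their iterates converge in the metric. The feature of
biological interest, however, is the topology, and it need not converge.
\citet[Theorem 2.17]{lnh} proved that if a sample tree contains a split which
is compatible with the mean but absent from it, then the iterates of Sturm's
algorithm almost surely lie outside the stratum of the mean infinitely often.
On their apicomplexa data, all of 1000 runs returned a binary tree, while
their analysis points to an unresolved mean. This led them to infer the
topology from directional derivatives of $F_P$, in the line of
\citet{skwerer} and \citet{anaya}.

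Their theorem concerns one algorithm and guarantees one wrong edge along a
subsequence of iterations. It leaves open whether other step sizes, another
order of the data, or the averaging of several runs would reach the right
topology, or at least come near it. In Euclidean space, after all, $n-1$
well-chosen steps give the mean of $n$ points exactly.

We show that no such choice helps. The trees reachable by geodesic steps form
the convex hull of the sample. Theorem~\ref{thm:main} gives three binary trees
whose mean is the star tree, although no tree in their hull lacks more than
two edges. Both properties survive small perturbations, and they extend to
large samples from distributions with a density. Theorem~\ref{thm:sharp}
shows that two is the exact threshold: if no tree in the hull lacks more than
one edge, then the same is true of the mean.

The closest earlier work on such hulls is by \citet{lsty} and \citet{lmo}.
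The former showed that the hull of three trees can have arbitrarily large
dimension. They use a chain of orthants between two caterpillars, with two
trees at one end and one at the other, and a geodesic that exchanges splits in
pairs. We use the same chain, with one more orthant when $N$ is odd. Our new
ingredient is an order relation which is preserved along all geodesics but is
lost in the mean. As a by-product, we obtain a negative answer to their
Problem~8, which asks whether the hull of three points in an orthant space is
always closed. \citet{lmo} proved that hulls of finite sets are closed in
two-dimensional single-vertex CAT(0) complexes such as $\TT_4$, so $N=5$ is
the first possible case. Outside tree space, hulls of three points are
generically not closed in Riemannian manifolds of dimension at least three
\citep{lp}, and hulls of finite sets in Hadamard spaces can have noncompact
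closure \citep{goodwin,lytchak}. Those results do not address which strata a
hull meets.

We complement the main theorems in two directions suggested by \citet{lnh}.
They discuss prune-and-regraft moves caused by hybridization as a source of
star means. Theorem~\ref{thm:rogue} shows that if only one taxon moves, then
the edges missing from any tree in the hull lie along a path, with no
condition on edge lengths. In their introduction, they also summarize their
result on Sturm's algorithm as saying that the topology changes infinitely
often. Theorem~\ref{thm:lock} shows that this stronger statement does not hold
under the hypothesis of their theorem: the iterates can stay in one wrong
topology forever.

Section~\ref{sec:bhv} fixes notation and recalls the facts we use.
Section~\ref{sec:hull} treats convex hulls and Section~\ref{sec:sturm} treats
Sturm's algorithm. Section~\ref{sec:disc} discusses the scope of the results.
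The proofs are collected in Appendix~\ref{sec:proofs}.

\section{BHV Spaces, Stickiness and Convex Hulls}\label{sec:bhv}

\subsection{Trees, Geodesics and Notation}

The root has label $0$ and the leaves have labels $1,\dots,N$. We identify an
interior edge, or \emph{split}, with the set of labels that it separates from
$0$. This is a subset of $\{1,\dots,N\}$ with between $2$ and $N-1$ elements.
Two splits are \emph{compatible} if they are disjoint or nested. A tree $T$ is
a vector of lengths $|s|_T\ge0$ whose support $E(T)$, its \emph{topology},
consists of pairwise compatible splits. We write $\|T\|$ for its Euclidean
norm and put
\[
 m=N-2,\qquad \codim T=m-|E(T)|\,.
\]
With the intrinsic metric $d$, the set $\bhv$ of trees is a Hadamard space and
a Euclidean cone with apex $\star$ \citep{bhv}. The space $\TT_3$ is a tripod,
that is, three rays with a common origin.

We use the following description of the constant speed geodesic
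$\gamma_X^Y:[0,1]\to\bhv$ from \citet{op}; see also
\citet[Section 2.3]{lnh}. The splits of $X$ or $Y$ that are compatible with
both trees have lengths affine in the parameter $\lambda$. The other splits of
$X$ and of $Y$ are partitioned into nonempty sets $A_1,\dots,A_h$ and
$B_1,\dots,B_h$, with $A_i$ compatible with $B_j$ for $j<i$. The splits
$s\in A_i$ and $s'\in B_i$ have lengths
\begin{equation}\label{eq:geod}
 \Big(1-\lambda-\lambda\tfrac{\|B_i\|}{\|A_i\|}\Big)_+|s|_X
 \quad\text{and}\quad
 \Big(\lambda-(1-\lambda)\tfrac{\|A_i\|}{\|B_i\|}\Big)_+|s'|_Y\,,
\end{equation}
where $\|A_i\|$ and $\|B_i\|$ are the norms of the corresponding parts of $X$
and $Y$. No other splits occur. The distance formula can be written as
\begin{equation}\label{eq:ip}
 \ip XY:=\tfrac12\big(\|X\|^2+\|Y\|^2-d^2(X,Y)\big)
 =\sum_s|s|_X|s|_Y-\sum_{i=1}^h\|A_i\|\,\|B_i\|\,.
\end{equation}
We define $\ip\cdot\cdot$ in the same way in any Euclidean cone. It equals
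$\|X\|\|Y\|\cos\angle(X,Y)$, with the angle taken at the apex, so it is
positively homogeneous in each argument.

\subsection{Stickiness at the Star Tree}

By \eqref{eq:ip},
\begin{equation}\label{eq:F}
 F_P(X)-F_P(\star)=\tfrac12\|X\|^2-\int\ip XT\,\mathrm dP(T)\,.
\end{equation}
For $\|X\|=1$, the derivative of $F_P$ at $\star$ in the direction of $X$ is
therefore $-\int\ip XT\,\mathrm dP(T)$.

\begin{definition}
A distribution $P$ \emph{sticks to the star tree} if
$\int\ip XT\,\mathrm dP(T)<0$ for all $X\neq\star$. A finite sample is
identified with its empirical distribution.
\end{definition}

\begin{remark}\label{rem:open}
Such a distribution has mean $\star$, by \eqref{eq:F}. The condition is
stable, because $\{\|X\|=1\}$ is compact and $\ip\cdot\cdot$ is continuous.
Specifically, suppose that distinct trees $T_1,\dots,T_n$ stick to the star
tree. Then for all small enough neighborhoods $U_i$ of $T_i$ and small enough
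$\eta>0$, so does every $P$ concentrated on $\bigcup U_i$ with
$|P(U_i)-1/n|<\eta$ for all $i$.
\end{remark}

\subsection{Convex Hulls and Geodesic Algorithms}

The \emph{convex hull} $\conv\cT$ of a finite set $\cT\subset\bhv$ is the
smallest set that contains $\cT$ and the geodesic between any two of its own
points. No closure is taken. The mean of $\cT$ lies in the closure of
$\conv\cT$, as it does in every Hadamard space
\citep[Proposition 6.1]{sturm}.

\begin{definition}
A \emph{geodesic algorithm} with input $\cT$ produces a sequence of trees,
each of which lies on the geodesic between two trees that belong to $\cT$ or
were produced earlier. The choices may be random and adaptive, and may use
unlimited computation. The \emph{depth} of $\cT$ is
\[
 \depth\cT=\max\{\codim T: T\in\conv\cT\}\,.
\]
\end{definition}

The term depth is used for single geodesics by \citet{lsty}. The trees that
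geodesic algorithms can produce are exactly those of $\conv\cT$. Sturm's
algorithm is an example. It draws $Y_0,Y_1,\dots$ independently and uniformly
from $\cT$ and sets
\[
 \hat\mu_0=Y_0,\qquad
 \hat\mu_j=\gamma_{\hat\mu_{j-1}}^{Y_j}\big(\tfrac1{j+1}\big)\,.
\]
The cyclic and random proximal point algorithms of \citet{bacak}, started at a
sample tree, are further examples, for any step sizes.

\section{The Topologies Reachable Along Geodesics}\label{sec:hull}

\subsection{A Sticky Star Mean with a Hull of Depth Two}

\begin{theorem}\label{thm:main}
Let $N\ge5$. There are a convex set $K\subset\bhv$, disjoint nonempty bounded
open sets $U_1,U_2,U_3\subset K$ of binary trees, and $\eta>0$ such that the
following hold:
\begin{itemize}
\item[(i)] every tree in $K$ has at least $N-4$ splits;
\item[(ii)] every distribution $P$ concentrated on $U_1\cup U_2\cup U_3$ with
$|P(U_i)-\frac13|<\eta$ for $i=1,2,3$ sticks to the star tree.
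\end{itemize}
All edge lengths of trees in the $U_i$ lie between $1/4$ and $2$.
\end{theorem}

The idea is to group the edges in pairs. Each pair can vanish, and stickiness
makes it vanish in the mean for a whole interval of parameter values. We give
the pairs distinct parameters from this interval. The mean does not register
the differences. Geodesics, however, keep the pairs in strict order, so that
no two of them vanish together.

\begin{corollary}\label{cor:alg}
Let $N\ge5$ and $\cT=\{T_1,T_2,T_3\}$ with $T_i\in U_i$.
\begin{itemize}
\item[(i)] The mean of $\cT$ is $\star$, and every iterate of every geodesic
algorithm with input $\cT$ has at least $N-4$ splits.
\item[(ii)] For an i.i.d.\ sample from any $P$ as in Theorem~\ref{thm:main},
the same holds almost surely for all sufficiently large sample sizes.
\item[(iii)] The set $\conv\cT$ does not contain the mean of $\cT$ and is not
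closed.
\end{itemize}
\end{corollary}

Indeed, all these samples lie in $K$, and hence so do their hulls. For (ii),
apply the law of large numbers to the frequencies of the $U_i$. For (iii),
recall that the mean lies in the closure of the hull.

\begin{example}
For $N=5$ the construction gives the following splits and lengths.
\[
\begin{array}{llll}
T_1: & \{1,2\}:1.99, & \{1,2,3\}:1.191, & \{1,2,3,4\}:1.588,\\
T_2: & \{2,3,4,5\}:1, & \{3,4,5\}:0.804, & \{4,5\}:0.603,\\
T_3: & \{1,3,4,5\}:1, & \{3,4,5\}:0.9648, & \{4,5\}:0.2814.
\end{array}
\]
These trees stick to the star tree, but no finite sequence of geodesic steps
leads from them to $\star$.
\end{example}

\subsection{Depth Two Is Optimal}

\begin{theorem}\label{thm:sharp}
Let $N\ge4$ and let $\cT\subset\bhv$ be a finite sample with mean $\mu$. If
$\depth\cT\le1$, then $\codim\mu\le\depth\cT$.
\end{theorem}

In particular, the hull of any finite sample with mean $\star$ contains a tree
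with at most $N-4$ splits, so the bound in Theorem~\ref{thm:main} cannot be
improved. For $N\ge5$, the two theorems say that the least depth of a sample
with a star mean is exactly two.

\subsection{Samples with One Wandering Taxon}

The trees of Theorem~\ref{thm:main} differ only in the position of the label
$0$, and their edge lengths are chosen with care. A weaker bound on the depth
holds for all edge lengths. Permutations of $\{0,\dots,N\}$ act on $\bhv$ by
isometries, so the label $0$ below may stand for any one taxon.

\begin{theorem}\label{thm:rogue}
Let $N\ge4$, let $\mathsf B$ be an unrooted binary topology on
$\{1,\dots,N\}$, and let $D$ be the largest number of interior vertices on a
path in $\mathsf B$. Let $\mathcal R$ be the set of binary trees in $\bhv$,
with arbitrary edge lengths, whose topology becomes $\mathsf B$ when the label
$0$ is deleted.
\begin{itemize}
\item[(i)] If $\cT\subset\mathcal R$ is finite, then every tree in $\conv\cT$
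either lies in $\mathcal R$, or has the topology obtained by contracting one
path of interior vertices of $\mathsf B$ to a vertex and attaching $0$ there.
In particular, $\depth\cT\le D$.
\item[(ii)] There is a nonempty open set of samples of $N$ trees from
$\mathcal R$ that stick to the star tree.
\end{itemize}
\end{theorem}

For a balanced $\mathsf B$ we have $D\le2\lceil\log_2N\rceil-2$. Every
geodesic algorithm then retains at least $N-2\lceil\log_2N\rceil$ edges on
every sample from $\mathcal R$, including those with a star mean.

\section{Spurious Splits That Never Leave}\label{sec:sturm}

Although no single iterate may have the right topology, one might hope to
recognize spurious splits by their repeated disappearance. For a star mean,
this works under stickiness and can fail completely without it.

\begin{theorem}\label{thm:lock}
Let $\hat\mu_j$ be the iterates of Sturm's algorithm on a finite sample
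$\cT\subset\bhv$.
\begin{itemize}
\item[(i)] For every $N\ge6$ there are a sample $\cT$ of $6(N-2)$ binary trees
with mean $\star$ and a binary topology $E$ such that, almost surely,
$E(\hat\mu_j)=E$ for all sufficiently large $j$.
\item[(ii)] If $\cT$ sticks to the star tree, then almost surely every split
is absent from $\hat\mu_j$ for infinitely many $j$.
\end{itemize}
\end{theorem}

The sample in (i) satisfies both the hypothesis and the conclusion of
\citet[Theorem 2.17]{lnh}, yet the topology changes only finitely often. Its
Fr\'echet function has derivative zero in one direction at $\star$.
Fluctuations transverse to this direction push the rescaled iterate outward,
strongly enough that it eventually stops returning.

\section{Discussion}\label{sec:disc}

The failure found by \citet{lnh} is not caused by the random order or the step
sizes of Sturm's algorithm. On an open set of data it is shared by all
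geodesic algorithms, occurs at every iteration, and involves $N-4$ edges. By
Theorem~\ref{thm:sharp}, no sample with a star mean forces more. A method that
always finds the topology of the mean must therefore do something other than
report the topology of a point of the hull.

The results do not contradict convergence in the metric. They also do not
limit methods that prune short edges, optimize within closed orthants, or read
the topology from directional derivatives; they show that some such additional
step is necessary. We do not claim that depth two is typical, and the sets
$U_i$ in our construction shrink as $N$ grows. It would be interesting to know
how the depth compares with the codimension of the mean under standard models
of gene trees.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We first prove two lemmata about a two-dimensional building block and then
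assemble copies of it in $\bhv$.

Let $V$ be the union of three consecutive closed quadrants of the plane, with
polar angle $\theta\in[0,3\pi/2]$ and the intrinsic metric. It is a Euclidean
cone in which the angle between two points is $\min(|\theta-\theta'|,\pi)$.
Let $f_1,f_2,f_3,f_4$ be the unit vectors at $\theta=0,\pi/2,\pi,3\pi/2$. Put
\[
 C=\{(c_1,c_2)\in\RR^2:c_1>c_2>0\},\qquad W=C\cup\{0\}\cup(-C)\,.
\]
We identify $W$ with a subset of $V$ by
\[
 (c_1,c_2)\mapsto c_1f_1+c_2f_2,\qquad
 -(c_1,c_2)\mapsto c_1f_4+c_2f_3\qquad\text{for }(c_1,c_2)\in C\,.
\]
Then $C$ is the sector $0<\theta<\pi/4$ and $-C$ is the sector
$5\pi/4<\theta<3\pi/2$. Geodesics of $V$ between the two sectors pass through
$0$.

Define a commutative operation on $W$ by $x\oplus y=x+y$, unless one argument
is in $C$ and the other in $-C$. In that case set
\begin{equation}\label{eq:oplus}
 x\oplus y=\Big(1-\frac{\|y\|}{\|x\|}\Big)x\qquad\text{if }\|x\|\ge\|y\|\,.
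\end{equation}
The geodesic of $V$ from $x\in W$ to $y\in W$ is
$\lambda\mapsto(1-\lambda)x\oplus\lambda y$.

For $x,x'\in W\subset\RR^2$, write $x\ge x'$ if the inequality holds in both
coordinates, and $x>x'$ if it is strict in both.

\begin{lemma}\label{lem:mono}
If $x,x',y,y'\in W$ satisfy $x>x'$ and $y>y'$, then
$x\oplus y>x'\oplus y'$.
\end{lemma}

\begin{proof}
By commutativity it suffices to show $x\oplus y>x'\oplus y$ for each fixed
$y$. This is clear for $y=0$. Since $(-x)\oplus(-y)=-(x\oplus y)$, we may
assume $y\in-C$. There are three cases for $x$:
\[
\begin{array}{lll}
\text{I.} & x\notin C, & x\oplus y=x+y\le y;\\[2pt]
\text{II.} & x\in C,\ \|x\|<\|y\|, & y<x\oplus y=(1-\|x\|/\|y\|)\,y<0;\\[2pt]
\text{III.} & x\in C,\ \|x\|\ge\|y\|, & x\oplus y=(1-\|y\|/\|x\|)\,x\ge0.
\end{array}
\]
If $x>x'$ and $x'\in C$, then $x\in C$ and $\|x\|>\|x'\|$. Hence $x$ belongs
to the same case as $x'$ or to a later one. If it is the same case, the
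formula for that case gives $x\oplus y>x'\oplus y$. If it is a later one, this
follows from the displayed comparisons with $y$ and $0$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $a\in C$ and $b,b'\in-C$ satisfy $\|b+b'\|<\|a\|<\|b\|+\|b'\|$. Then, with
$\ip\cdot\cdot$ taken in $V$,
\[
 \psi(x):=\ip xa+\ip xb+\ip x{b'}<0\qquad\text{for all }x\in V\setminus\{0\}\,.
\]
\end{lemma}

\begin{proof}
Let $\|x\|=1$, let $\theta$ be its polar angle and put $\varphi=\angle(x,a)$.
Every $y\in-C$ has angle $\pi$ with $a$. Thus $\angle(x,y)\ge\pi-\varphi$ and
$\ip xy\le-\|y\|\cos\varphi$. If $\varphi<\pi/2$, this gives
\[
 \psi(x)\le(\|a\|-\|b\|-\|b'\|)\cos\varphi<0\,.
\]
If $\varphi\ge\pi/2$, then $\theta>\pi/2$. So $x$ and $-C$ lie in the flat
half-plane $\pi/2\le\theta\le3\pi/2$, on which $\ip\cdot\cdot$ is the Euclidean
inner product. Hence
\[
 \psi(x)=\|a\|\cos\varphi+\ip x{b+b'}\le(\|a\|-\|b+b'\|)\cos\varphi\,,
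\]
which is negative for $\varphi>\pi/2$. For $\varphi=\pi/2$ we have
$\theta<3\pi/4$. Then $\angle(x,b+b')>\pi/2$, and again $\psi(x)<0$.
\end{proof}

For odd $N$ we also need a one-dimensional block. Fix the unit vectors
\[
 u=(\tfrac45,\tfrac35),\qquad v=(\tfrac{24}{25},\tfrac7{25})
\]
in $C$. Let $W_0\subset W$ be the union of the rays spanned by $u$, $-u$ and
$-v$, equipped with the tripod metric. Let $x\oplus_0y$ be $x+y$ for points on
a common ray, and be given by \eqref{eq:oplus} otherwise. The geodesics of the
tripod are $\lambda\mapsto(1-\lambda)x\oplus_0\lambda y$, and
\begin{equation}\label{eq:tripod}
 x\oplus_0y\ge x\oplus y\qquad\text{for }x,y\in W_0\,.
\end{equation}
Indeed, the two sides differ only if $x$ and $y$ lie on the two different rays
in $-C$. Then the left side is $tx$ or $ty$ with $0\le t\le1$, and the right
side is $x+y$.

\medskip\noindent\textbf{Step 1: the blocks in tree space.}
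For $i=1,\dots,m$ consider the splits
\[
 L_i=\{1,\dots,i+1\},\qquad R_i=\{i+1,\dots,N\},
 \qquad\text{and}\qquad R_1'=\{1,3,4,\dots,N\}\,.
\]
The $L_i$ are pairwise compatible, and so are the $R_i$. The split $L_i$ is
compatible with $R_j$ if and only if $i<j$. The split $R_1'$ is compatible with
$R_2,\dots,R_m$, and incompatible with $R_1$ and with every $L_i$.

Write $m=2k+e$ with $e\in\{0,1\}$. For $g=1,\dots,k$, \emph{block} $g$ consists
of
\[
 L_{i+1},\ L_i,\ R_{i+1},\ R_i,\qquad\text{where } i=2g-1+e\,.
\]
Two of these four splits are compatible exactly when they are adjacent in the
list. The trees using only these splits thus form a copy of $V$, with axes
$f_1,\dots,f_4$ in the listed order. If $e=1$, there is also block $0$,
consisting of $L_1,R_1,R_1'$. We identify its tripod with $W_0$, the three
splits corresponding to $u,-u,-v$ in this order. Below, the index $g=0$ is
omitted when $e=0$.

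For $X\in\bhv$, let $X_g$ be the restriction of its length vector to block
$g$, and let $X_*$ be the restriction to the splits outside all blocks. Let
$d_g$ be the metric of $V$ for $g\ge1$, and that of the tripod for $g=0$. Then
\begin{equation}\label{eq:lower}
 d^2(X,Y)\ge\sum_gd_g^2(X_g,Y_g)+\|X_*-Y_*\|^2
 \qquad\text{for all }X,Y\in\bhv\,.
\end{equation}
To see this, restrict the piecewise linear path $\gamma=\gamma_X^Y$ to each
group of coordinates. We have
$d^2(X,Y)=\sum_g\int_0^1\|\gamma_g'\|^2+\int_0^1\|\gamma_*'\|^2$, and each
integral is at least the squared length of the restricted path.

\medskip\noindent\textbf{Step 2: the convex set.}
Let $K$ consist of all length vectors $X$ with
\begin{equation}\label{eq:K}
 X_*=0,\qquad X_0\in W_0,\quad X_1,\dots,X_k\in W,\qquad X_0>X_1>\dots>X_k\,.
\end{equation}
In such a chain the terms in $C$ come first, then at most one term equal to
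$0$, and then the terms in $-C$. So every $L$-split of $X$ has a smaller index
than every $R$-split, where $R_1'$ counts as an $R$-split of index $1$. Hence
$X$ is a tree. A nonzero term contributes two splits if $g\ge1$ and one split
if $g=0$. Since at most one term is zero, $|E(X)|\ge m-2=N-4$. This is (i).

For $X,Y\in K$ define a path $Z(\lambda)$ by $Z_*=0$ and
\[
 Z_0=(1-\lambda)X_0\oplus_0\lambda Y_0,\qquad
 Z_g=(1-\lambda)X_g\oplus\lambda Y_g\quad(g\ge1)\,.
\]
For $0<\lambda<1$, Lemma~\ref{lem:mono} and \eqref{eq:tripod} give
$Z_0>Z_1>\dots>Z_k$. So $Z$ is a path in $K$ from $X$ to $Y$. Its part in block
$g$ has constant speed $d_g(X_g,Y_g)$, and its squared length is therefore
$\sum_gd_g^2(X_g,Y_g)$. By \eqref{eq:lower} it is the geodesic of $\bhv$. Hence
$K$ is convex.

\medskip\noindent\textbf{Step 3: the sample.}
Put $\varepsilon=1/(200k)$ and define $T_1,T_2,T_3\in K$ by
\[
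 (T_1)_g=(1.99-g\varepsilon)\,u,\qquad
 (T_2)_g=-(1+g\varepsilon)\,u,\qquad
 (T_3)_g=-(1+g\varepsilon)\,v\,.
\]
These are distinct binary trees with edge lengths in $[0.28,1.99]$. Within
their open orthants, the conditions \eqref{eq:K} are strict linear
inequalities between edge lengths. So the $T_i$ are interior points of $K$.

Since $\|u+v\|=22\sqrt5/25<1.97$ and $g\varepsilon\le0.005$, we have
\[
 (1+g\varepsilon)\|u+v\|<1.98<1.99-g\varepsilon<2(1+g\varepsilon)\,.
\]
Lemma~\ref{lem:block} now gives, for $g\ge1$ and every $X\in\bhv$,
\begin{equation}\label{eq:neg}
 \sum_{i=1}^3\ip{X_g}{(T_i)_g}<0\qquad\text{if }X_g\ne0\,.
\end{equation}
This also holds for $g=0$. There the three points lie on different rays, at
distances $1.99$, $1$ and $1$ from the origin, and each distance is less than
the sum of the other two.

Let $X\ne\star$. As $(T_i)_*=0$, inequality \eqref{eq:lower} yields
$\ip X{T_i}\le\sum_g\ip{X_g}{(T_i)_g}$. If some $X_g$ is nonzero, then
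$\sum_i\ip X{T_i}<0$ by \eqref{eq:neg}. Otherwise $\ip X{T_i}\le0$ for each
$i$, and $X$ shares no split with $T_1$. Since $T_1$ is binary, $X$ is then
not compatible with $T_1$, and $\ip X{T_1}<0$ by \eqref{eq:ip}. Thus
$\{T_1,T_2,T_3\}$ sticks to the star tree, and Remark~\ref{rem:open} gives
(ii). \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We reduce the theorem to the following statement about two tripods, whose
origins we denote by $o$.

\begin{lemma}\label{lem:two}
Let $G\subset\TT_3\times\TT_3$ be convex. If $G$ contains points
$y^1,\dots,y^n$ with Fr\'echet mean $(o,o)$, then $(o,o)\in G$.
\end{lemma}

\begin{proof}
Suppose that $(o,o)\notin G$. Means in a product are computed factor by factor,
so the first coordinates of the $y^l$ do not all lie on one open ray. Hence the
convex set $G_1=\{y\in G:y_1=o\}$ is nonempty. As it avoids $(o,o)$, its second
coordinates lie on one open ray $\ell_2$. In the same way,
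$G_2=\{y\in G:y_2=o\}$ is nonempty and has its first coordinates on one open
ray $\ell_1$. For $r=1,2$ put $\xi_r(y)=\|y_r\|$ if $y_r\in\ell_r$, and
$\xi_r(y)=-\|y_r\|$ otherwise. Let $\xi=(\xi_1,\xi_2)$ and $Q=(-\infty,0]^2$.

No $y\in G$ has $\xi(y)\in Q$. Otherwise, along the geodesic from $y$ to a
point of $G_1$, the first coordinate would stay off $\ell_1$ and the second
would meet $o$. This contradicts the definition of $\ell_1$.

On the other hand, the derivative of the Fr\'echet function at $o$ along
$\ell_r$ is nonnegative, which means $\sum_l\xi_r(y^l)\le0$. So the polygon
spanned by the $\xi(y^l)$ meets $Q$. Moving in the direction $(-1,-1)$ to its
boundary, we find $y,y'\in G$ such that the segment $[\xi(y),\xi(y')]$ meets
$Q$. If $\xi_1\le0$ at both $y$ and $y'$, then $\xi_2>0$ at both, and the
segment would miss $Q$. So $\xi_1>0$ at one of the two points, and likewise for
$\xi_2$. Now $\xi_r$ is affine along any geodesic that has $\xi_r>0$ at an
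endpoint. Hence $\xi$ maps the geodesic from $y$ to $y'$ onto the segment, and
$\xi(G)$ meets $Q$, a contradiction.
\end{proof}

Let $H=\conv\cT$. If the depth is $0$, then the connected set $H$ lies in one
open top-dimensional orthant. The mean is then the Euclidean average, which is
binary. Now let the depth be $1$. We embed $H$ isometrically in $(\TT_3)^m$.

Give each tree of codimension at most one $m$ \emph{slots}: one for each of its
splits, and one vacant slot if it is not binary. A small ball around such a
tree is isometric to a ball in $\RR^m$ or in $\RR^{m-1}\times\TT_3$, where the
rays of the tripod correspond to the three splits that resolve the tree. On
this ball the slots correspond to the $m$ factors. These correspondences agree
locally on overlaps, so the slots form an $m$-sheeted covering space of the set
of trees of codimension at most one. The convex set $H$ is contractible and
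locally path connected, so the covering is trivial over $H$. We may therefore
number the slots $1,\dots,m$ continuously on $H$.

Let $t_i(T)\ge0$ be the length in slot $i$, which is zero if the slot is
vacant. Where $t_i>0$, the split $s_i(T)$ in slot $i$ is locally constant. A
geodesic in $H$ is locally a constant speed geodesic in each factor. So along
it $t_i^2$ is locally of the form $(a_i+b_i\lambda)^2$, where $|b_i|$ is the
speed in factor $i$. Polynomials that agree on an interval are equal, so one
such formula holds on all of $[0,1]$. Moreover, $\sum_ib_i^2$ is the squared
length of the geodesic.

If $t_i$ vanishes at two trees of $H$, it thus vanishes on the whole geodesic
between them. No other slot is then vacant on that geodesic, and the two trees
have the same topology. Suppose that $t_i$ has a zero in $H$. Any $T\in H$ with
$t_i(T)>0$ is joined to that zero by a geodesic on which $t_i$ vanishes only at
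the end. So $s_i(T)$ is one of the three splits resolving the common topology
of the zeros. If $t_i$ has no zero, then $s_i$ is constant on $H$. In both
cases $(s_i,t_i)$ defines a map $\phi_i:H\to\TT_3$. It sends geodesics to local
geodesics of speed $|b_i|$, and in a tripod these are geodesics. Hence
$\phi=(\phi_1,\dots,\phi_m)$ is an isometric embedding.

Extend $\phi$ to the closure $\overline H$, which contains $\mu$. The image is
closed and convex in $(\TT_3)^m$, so it contains the mean of $\phi(\cT)$. That
mean is therefore $\phi(\mu)$. Suppose that $\phi_i(\mu)\ne o$. Then all trees
of $H$ near $\mu$ have the same split in slot $i$, with length bounded away
from zero, and this split belongs to $\mu$. Different slots give different
splits.

Consequently, if $\codim\mu\ge2$, then $\phi_i(\mu)=\phi_j(\mu)=o$ for some
$i\neq j$. Lemma~\ref{lem:two}, applied to the convex set
$(\phi_i,\phi_j)(H)$, gives a tree in $H$ with two vacant slots. This
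contradicts $\depth\cT=1$. \qed

\subsection{Proof of Theorem \ref{thm:rogue}}

(i) Regard $\mathsf B$ as a one-dimensional complex. An \emph{arrow} at an
interior vertex $w$ is a choice of one of the three edges at $w$. It represents
the split consisting of the leaves reached from $w$ through the other two
edges. Different arrows at one vertex are incompatible. Arrows at different
vertices are compatible if and only if at least one of them points toward the
other vertex.

A \emph{site} is the midpoint of an edge, or a path of interior vertices
together with its edges; a single vertex is allowed. The topology with site
$Z$ consists of the arrows pointing toward $Z$ at all interior vertices outside
$Z$. Midpoints give the topologies of $\mathcal R$. A path with $l$ vertices
gives the contracted topology described in the theorem, which has codimension
$l$. It therefore suffices to show that the trees whose topology has a site
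form a convex set.

Let $X$ and $Y$ have sites $Z$ and $Z'$. If $Z\cap Z'\ne\emptyset$, then all
their arrows point toward a common point and are compatible. The geodesic is a
straight segment, and its interior has site $Z\cap Z'$.

Otherwise let $J$ be the open arc joining $Z$ to $Z'$, and let
$w_1,\dots,w_r$, $r\ge0$, be the vertices on it, in order from $Z$. Any other
interior vertex $w$ carries an arrow in at least one of $X$ and $Y$, and such
an arrow points toward $J$. If $w\notin Z\cup Z'$, this arrow is shared. If
$w\in Z'$, it belongs to $X$ and is compatible with $Y$, because all arrows of
$Y$ point toward $w$. The case $w\in Z$ is symmetric. So all these arrows are
present for $0<\lambda<1$.

At $w_i$, the tree $X$ has the arrow $a_i$ toward $Z$, and $Y$ has the arrow
$b_i$ toward $Z'$. The arrows $a_i$ and $b_j$ are incompatible exactly when
$i\le j$. By \eqref{eq:geod}, $a_i$ is present on an interval $[0,\alpha_i)$
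and $b_j$ on an interval $(\beta_j,1]$, with $\alpha_i,\beta_j\in(0,1)$.
Incompatibility gives $\alpha_i\le\beta_j$ for $i\le j$.

For each $i$, equality holds for some $j\ge i$. Otherwise $a_i$ would be
compatible with every split present at times near $\alpha_i$. Its length
function has a corner at $\alpha_i$, and replacing it by a chord on a short
interval would decrease $\int_0^1\|\gamma'\|^2$. This is impossible, since the
geodesic minimizes that integral. Together with the symmetric argument, we get
\[
 \alpha_i=\min_{j\ge i}\beta_j,\qquad \beta_j=\max_{i\le j}\alpha_i\,.
\]
The first identity shows that $\alpha_i$ is nondecreasing in $i$, and the
second then gives $\beta_i=\alpha_i$. At time $\lambda\in(0,1)$, the vertex
$w_i$ thus carries $b_i$ if $\alpha_i<\lambda$, carries $a_i$ if
$\alpha_i>\lambda$, and carries no arrow if $\alpha_i=\lambda$. This topology
has a site: the path $\{w_i:\alpha_i=\lambda\}$ if it is nonempty, and
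otherwise the midpoint of an edge meeting $J$.

\medskip
(ii) Let $T_i$ be obtained by attaching $0$ to the pendant edge of leaf $i$. It
contains the split $s_i=\{1,\dots,N\}\setminus\{i\}$. Give this split length
$1$ and all other splits of $T_i$ length $\varepsilon$. For $\varepsilon=0$,
\eqref{eq:ip} reads
\[
 \ip X{T_i}=|s_i|_X-
 \Big(\sum_{s\text{ incompatible with }s_i}|s|_X^2\Big)^{1/2}.
\]
The $s_i$ are pairwise incompatible. So if $X$ contains some $s_i$, then
$\sum_l\ip X{T_l}\le(2-N)|s_i|_X<0$. If $X\ne\star$ contains none of them, then
every term is nonpositive. At least one is negative, because a split $s$ is
incompatible with $s_i$ for each $i\in s$. Hence the sample with
$\varepsilon=0$ sticks to the star tree. By Remark~\ref{rem:open} so do all
nearby samples. These include a neighborhood of the sample in $\mathcal R$
given by a small $\varepsilon>0$. \qed

\subsection{Proof of Theorem \ref{thm:lock}}

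Throughout, put $S_j=(j+1)\hat\mu_j$.

\medskip
(i) Here $m\ge4$. Let $\OO\cong(0,\infty)^m$ be the orthant with splits
$L_i=\{1,\dots,i+1\}$, and let $\OO'$ be its image under the exchange of the
labels $2$ and $N$. Every split of $\OO$ is incompatible with every split of
$\OO'$. So the geodesics between the two closed orthants pass through $\star$,
and their union is closed and convex.

Let $e_1,\dots,e_m$ be the standard basis, $\mathbf 1=\sum_i e_i$,
$z=\mathbf 1/\sqrt m$ and $a=11/10$. The sample has size $n=6m$. It consists of
the $m$ trees $q_i=e_i+\mathbf 1/(10m)\in\OO$, and of any $5m$ distinct trees
in $\OO'$ of norm $c=a/(5\sqrt m)$. We have
\begin{equation}\label{eq:balance}
 \sum_iq_i=5mc\,z,\qquad 5mc<\sum_i\|q_i\|,\qquad 1<\|q_i\|<2\,.
\end{equation}
For $X\in\overline\OO$ this gives $\sum_{T}\ip XT=5mc\,(X\cdot z-\|X\|)\le0$.
For $X\in\overline{\OO'}$ it gives
$\sum_T\ip XT\le\|X\|(5mc-\sum_i\|q_i\|)\le0$. The mean lies in the union of
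the two closed orthants, so it is $\star$ by \eqref{eq:F}.

The sequence $S_j$ is a time-homogeneous Markov chain on
$\OO\cup\{\star\}\cup\OO'$. Indeed, $S_j=S_{j-1}\oplus Y_j$, where $\oplus$ is
now addition within a closed orthant, and is given by \eqref{eq:oplus} between
$\OO$ and $\OO'$. We show that the chain escapes to infinity in $\OO$, using a
negative power as a Lyapunov function in the manner of \citet{lamperti}.

For $x\in\OO$ put
\[
 r=\|x\|,\qquad w=x/r,\qquad t=z\cdot w\in(0,1],\qquad
 \rho(x)=\|x\|+z\cdot x=(1+t)r\,.
\]
If $r>c$, one step from $x$ stays in $\OO$. Let $\Delta$ be the increment of
$\rho$. A draw from $\OO'$ gives $\Delta=-c(1+t)$, and a draw of $q_i$ gives
\[
 \Delta=(w+z)\cdot q_i+\frac{\|q_i\|^2-(w\cdot q_i)^2}{2r}+O(r^{-2})\,.
\]
The implied constants depend only on $m$. By \eqref{eq:balance}, the terms of
order one cancel in $\EE\Delta$. The matrix $\sum_iq_iq_i^{\mathsf T}$ has
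eigenvalue $a^2$ on $z$ and eigenvalue $1$ on $z^\perp$. Hence
$\sum_i(\|q_i\|^2-(w\cdot q_i)^2)\ge m-1\ge3$. Using also
$\|w+z\|^2=2(1+t)$ and $5mc^2=a^2/5$, we obtain
\begin{align*}
 2n\rho\,\EE\Delta&\ge3(1+t)+O(r^{-1}),\\
 n\,\EE\Delta^2&\le2a^2(1+t)+\tfrac{a^2}5(1+t)^2+O(r^{-1})
 \le2.904\,(1+t)+O(r^{-1})\,.
\end{align*}
Let $\delta=1/50$, so that $2.904\,(1+\delta)<3$. The increments are bounded,
and Taylor's formula gives
\[
 \EE(\rho+\Delta)^{-\delta}-\rho^{-\delta}
 =-\tfrac\delta2\,\rho^{-\delta-2}
 \big(2\rho\,\EE\Delta-(1+\delta)\,\EE\Delta^2+O(\rho^{-1})\big)\le0
\]
whenever $\rho\ge\rho_0$, for some constant $\rho_0>\max(1,2c)$. Note that
$\rho\ge\rho_0$ implies $r>c$.

Start the chain in $G=\{x\in\OO:\rho(x)\ge2\rho_0\}$ and stop it when
$\rho<\rho_0$. Then $\rho(S_j)^{-\delta}$ is a nonnegative supermartingale, so
the chain is ever stopped with probability at most $2^{-\delta}$. From any
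point of $G$, it thus remains in $\OO$ forever with probability at least
$1-2^{-\delta}$.

It remains to see that $G$ is reached almost surely from every state. A state
outside $G$ either has norm at most $2\rho_0$ or lies in $\OO'$. From a state
in $\OO'$ of norm greater than $2\rho_0>2$, the next state is in $\OO'$. The
expected increment of the norm is then at most $(5mc-\sum_i\|q_i\|)/n<0$, so
the chain almost surely enters the ball of radius $2\rho_0$. From any state in
that ball, $\lceil4\rho_0\rceil$ consecutive draws of $q_1$ lead into $G$, and
this event has a fixed positive probability. So $G$ is reached almost surely.

By the strong Markov property, the probability of leaving $\OO$ after each of
$l$ successive entries into $G$ is at most $2^{-\delta l}$. Hence, almost
surely, $S_j\in\OO$ for all large $j$. This proves (i) with
$E=\{L_1,\dots,L_m\}$.

\medskip
(ii) By compactness and homogeneity there is $\kappa>0$ with
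$\EE\ip x{Y_0}\le-\kappa\|x\|$ for all $x$. The CAT(0) inequality for the
distance from $\star$ to a point of a geodesic gives
\[
 \|S_j\|^2\le\|S_{j-1}\|^2+2\ip{S_{j-1}}{Y_j}+\|Y_j\|^2\,.
\]
So $\|S_j\|^2$ has conditional drift at most $-1$ when $\|S_{j-1}\|$ exceeds a
suitable constant $b$. Therefore, almost surely, $\|S_j\|\le b$ for infinitely
many $j$.

A split that occurs in no sample tree never occurs in an iterate. Any other
split $s$ is incompatible with some $T\in\cT$. Otherwise \eqref{eq:ip} would
give $\sum_T\ip XT>0$ for a tree $X$ whose only split is $s$. Choose an integer
$l$ such that $l$ times the shortest edge length of $T$ is at least $b$. If the
$l$ draws after time $j$ all equal $T$, then
\[
 \hat\mu_{j+l}=\gamma_{\hat\mu_j}^T\Big(\frac{l}{j+l+1}\Big)\,.
\]
If also $\|S_j\|\le b$, then $(j+1)\|A_i\|\le b\le l\|B_i\|$ for every pair of
this geodesic, and $s\notin E(\hat\mu_{j+l})$ by \eqref{eq:geod}. These draws
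have conditional probability at least $|\cT|^{-l}$. Apply the conditional
Borel--Cantelli lemma along visits to the ball of radius $b$ that are at least
$l$ steps apart. It shows that $s$ is almost surely absent infinitely often.
There are only finitely many splits, so (ii) follows. \qed

\end{document}
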